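\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=31mm,right=31mm,top=33mm,bottom=20mm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\kl}{kl}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ht}{\widetilde{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{With release dates, no algorithm improves\\ on the regret bound of UCB-N}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic online learning with undirected feedback graphs, \cite{mehta2023} bounded the pseudo-regret of UCB-N by a multiple of $\log(KT)(\log_2(\alpha)+3)H$, where $\alpha$ is the independence number and $H$ is the largest sum of inverse gaps over an independent set. This bound remains true when arms are sometimes unavailable. We prove that in this form it is optimal among \emph{all} algorithms, even if the only restriction is that each arm has a release date announced in advance. We also find, for every graph and every Bernoulli instance, the exact coefficient of $\log(T)$ in the optimal regret under worst-case availability, and we attain it with an algorithm that never consults the graph. Finally, we show that $(\log_2(\alpha)+3)H$ can be replaced by an explicit penalized version of $H$, which is optimal instance by instance when the best arm is isolated.
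\end{abstract}

\section{Introduction}

This note asks how much room is left in the gap-dependent regret bound for stochastic online learning with undirected feedback graphs \citep{mannor2011,caron2012}. We work in the version of the problem in which arms may sleep, in the sense of \cite{kleinberg2010}.

There are $K$ arms, which are the vertices of an undirected graph $G$ with independence number $\alpha$. We write $N(a)$ for the set consisting of $a$ and its neighbors. Reward vectors $X_1, X_2, \ldots \in [0,1]^K$ are i.i.d.\ with unknown mean vector $\mu$. A \emph{schedule} is a sequence $A_1, \ldots, A_T$ of nonempty sets of \emph{awake} arms, fixed before play begins. In round $t$:
\begin{itemize}
\item The learner sees $A_t$ and pulls an arm $a_t \in A_t$.
\item It earns $X_{t,a_t}$ and observes $X_{t,a}$ for every $a \in N(a_t)$, awake or not.
\end{itemize}
The usual setting has $A_t = [K]$ throughout. A mild departure from it is a \emph{release schedule}, where $A_1 \subseteq A_2 \subseteq \cdots$, so that an arm stays available once it has been released.

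Let $\mu_t^* := \max_{a \in A_t} \mu_a$. The pseudo-regret and the gaps are
\begin{align*}
\bar{R}_T := \E\left[\sum_{t=1}^T (\mu_t^* - \mu_{a_t})\right], \qquad
\Delta_a := \min\{\mu_t^* - \mu_a : t \leq T,\ a \in A_t,\ \mu_a < \mu_t^*\},
\end{align*}
where $\min \emptyset = \infty$. With $\mathcal{I}(G)$ the family of independent sets of $G$, put
\begin{align*}
H := \max_{I \in \mathcal{I}(G)} \sum_{a \in I} \frac{1}{\Delta_a}.
\end{align*}
In the usual setting these are the usual gaps, and optimal arms contribute nothing to $H$.

In that setting, \cite{lykouris2020} proved a bound of order $\log(KT)\log(T)H$ for UCB-N and for the Thompson Sampling algorithm TS-N. \cite{mehta2023} sharpened it to one of order
\begin{align}
\log(KT)\,(\log_2(\alpha)+3)\,H, \label{eqn:bound}
\end{align}
and conjectured that the phase-based analysis behind these results cannot remove the middle factor. For UCB-N, essentially the same analysis gives \eqref{eqn:bound} under every schedule (Proposition~\ref{prop:ucb}).

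We show that, at this level of generality, neither a better analysis nor a better algorithm can help. There is a graph and a release schedule on which every algorithm, even one that knows both, has an instance with regret of order \eqref{eqn:bound} (Theorem~\ref{thm:lower}). The whole product is tight, for $K$ ranging from $\alpha$ to about $\exp(\sqrt{T}/\alpha^3)$.

We then turn from the worst graph to every graph. Theorem~\ref{thm:exact} gives the exact coefficient of $\log(T)$ under worst-case availability, and shows that knowing the graph or the schedule does not lower it. Theorem~\ref{thm:closed} replaces $(\log_2(\alpha)+3)H$ by an explicit quantity $\Ht$ and gives a corresponding lower bound. Two consequences involve no sleeping: the bound for UCB-N in terms of $\Ht$, and the tightness of Mehta's key lemma, which confirms his conjecture in a precise form (Corollary~\ref{cor:lemma}). Our lower bounds for all algorithms do use the schedule, and Section~\ref{sec:discussion} explains why they must at long horizons.

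The closest lower bound that we know of is due to \cite{wen2024}, for contextual bandits with graph feedback. They present independent sets in consecutive blocks of time, as we do, but they require that no edge lead from an earlier set to a later one. In an undirected graph the union of such sets is independent, and their bound is then $\Omega(\sqrt{\alpha T})$. Our construction depends on having edges between the sets: enough of them to keep $H$ small, but too few to help the learner. Sleeping arms and feedback graphs were combined by \cite{cortes2019}, who extended the algorithm of \cite{kleinberg2010} and proved upper and lower bounds for it, and by \cite{soni2026}, who gave an LP-based policy for stochastic availability. We know of no earlier lower bound for all algorithms that exceeds $\log(KT)H$ by an unbounded factor.

\section{Preliminaries}

Logarithms are natural unless a base is shown. Let $n_a(t)$ be the number of observations of arm $a$ before round $t$, and let $\hat\mu_a(t)$ be their average. Since $a_t$ is chosen before $X_t$ is seen, the successive observations of an arm are i.i.d. We extend them to an infinite sequence and write $\hat\mu_{a,n}$ for the average of the first $n$. Let $L := 2\log(2KT^2)$. UCB-N pulls an awake arm maximizing $\hat\mu_a(t) + \frac12\sqrt{L/n_a(t)}$, where unobserved arms have index $\infty$.

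The next lemma is the layering argument of \cite{lykouris2020} together with the refinement of \cite{mehta2023}. We prove it in the deterministic form that we need.

\begin{lemma}\label{lem:layers}
Let $u_1, \ldots, u_k$ be a sequence of arms, and let $\nu_i := |\{j \leq i : u_j \in N(u_i)\}|$. If $\lambda > 0$ and the numbers $g_i$ satisfy $\Delta_{u_i} \leq g_i \leq \sqrt{\lambda/\nu_i}$ for all $i$, then $\sum_i g_i \leq 2\lambda(1+\log\alpha)H$.
\end{lemma}

\begin{proof}
Taking the indices in order, put $i$ in the lowest layer $\ell \geq 1$ that holds no earlier $j$ with $u_j \in N(u_i)$. Then $\ell \leq \nu_i$, and the arms in any one layer are distinct and form an independent set. Each member of layer $\ell$ has $\Delta_{u_i} \leq g_i \leq \sqrt{\lambda/\ell}$. The layer thus has at most $\min\{\alpha, H\sqrt{\lambda/\ell}\}$ members, and it is empty if $\ell > \lambda H^2$. Hence
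\begin{align*}
\sum_i g_i \leq \int_0^{\lambda H^2} \min\left\{\alpha\sqrt{\lambda/s},\ \lambda H/s\right\} ds = 2\lambda H + 2\lambda H \log\alpha,
\end{align*}
where the integral is split at $s = \lambda H^2/\alpha^2$.
\end{proof}

\begin{proposition}\label{prop:ucb}
Under every schedule, UCB-N satisfies $\bar{R}_T \leq 8\log(2KT^2)(1+\log\alpha)H + 1$.
\end{proposition}

\begin{proof}
By Hoeffding's inequality, with probability at least $1 - 1/T$ we have $|\hat\mu_{a,n} - \mu_a| \leq \frac12\sqrt{L/n}$ for all $a$ and all $n \leq T$. The complementary event contributes at most 1 to $\bar{R}_T$. On the good event the index of $a_t$ is at least $\mu_t^*$, so
\begin{align}
n_{a_t}(t)\,(\mu_t^* - \mu_{a_t})^2 \leq L
\qquad\text{and}\qquad
(n_{a_t}(t)+1)(\mu_t^* - \mu_{a_t})^2 \leq 2L. \label{eqn:quota}
\end{align}
Apply Lemma~\ref{lem:layers} with $\lambda = 2L$ to the rounds in which $\mu_t^* - \mu_{a_t} > 0$.
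\end{proof}

\section{Lower bound}

This section proves that Proposition~\ref{prop:ucb} is optimal up to a universal constant.

\begin{theorem}\label{thm:lower}
Let $\alpha, K, T$ be positive integers with $2 \leq \alpha \leq K$ and $\sqrt{T} \geq \alpha^3\log(KT)$. There are a graph on $K$ arms with independence number at most $\alpha$ and a release schedule such that the following holds. For every algorithm, which may know the graph, the schedule and $T$, some instance with independent Bernoulli rewards has $H > 0$ and
\begin{align*}
\bar{R}_T \geq \frac{1}{12800}\,\log(KT)\,(\log_2(\alpha)+3)\,H.
\end{align*}
\end{theorem}

The graph has order $\log\alpha$ levels, each of which is an equally hard bandit problem. In the next lemma, property (c) says that $H$ accounts for at most three levels. Property (b) will imply that pulling arms of one level is too expensive a way to learn about later levels. Random graphs on shrinking levels are a familiar device in extremal graph theory; see \cite{pyber1995}.

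\begin{lemma}\label{lem:graph}
For every $m \geq 1$ there is a graph $G_0$ whose vertices are partitioned into levels $V_1, \ldots, V_m$, with $|V_j| = 16^{m-j}$, such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item every level is an independent set;
\item for $i < j$, each vertex of $V_i$ has at most $4^{j-i}$ neighbors in $V_j$;
\item every independent set $I$ satisfies $\sum_{j=1}^m |I \cap V_j|/|V_j| \leq 3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i < j$ and let $d = j-i$. Join each vertex of $V_i$ to $4^d$ vertices of $V_j$, drawn independently and uniformly with replacement. Consider a set $S \subseteq V_j$ of size $\theta|V_j|$. The fraction of $V_i$ with no neighbor in $S$ is an average of $|V_i|$ independent indicators, each with mean at most $\exp(-\theta 4^d)$. By Hoeffding's inequality, it exceeds $\exp(-\theta 4^d) + 4^{-d}$ with probability at most $\exp(-2|V_i|16^{-d}) = e^{-2|V_j|}$. There are only $2^{|V_j|}$ sets $S$, so for some outcome this happens for none of them. Fix such an outcome for each pair $i < j$, and add no other edges. Then (a) and (b) hold.

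Let $I$ be independent and let $\theta_j = |I \cap V_j|/|V_j|$. If $d = j-i \geq 1$ and $\theta_j > 2^{-d}$, then
\begin{align*}
\theta_i \leq \exp(-2^d) + 4^{-d} \leq 2^{-d-1} + 2^{-d-1} = 2^{-d}.
\end{align*}
Thus $\min\{\theta_i, \theta_j\} \leq 2^{-|i-j|}$ for all $i,j$. Choosing $j$ to maximize $\theta_j$ gives $\sum_i \theta_i \leq \sum_i 2^{-|i-j|} \leq 3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m \geq 1$ be the largest integer with $2 \cdot 16^{m-1} \leq \alpha$, and set
\begin{align*}
w := 16^m, \qquad \epsilon_j := 16^{-j}, \qquad \tau := \lfloor T/m \rfloor, \qquad \rho := \frac{mw\log(KT)}{400}.
\end{align*}
The choice of $m$ and the hypothesis on $T$, which implies $\sqrt{T} \geq 8\log(2T)$, give
\begin{align}
m^2 \leq \frac{\alpha}{2}, \quad w \leq 8\alpha, \quad \log_2(\alpha)+3 \leq 8m, \quad T \geq 256, \quad \alpha \leq T^{1/6}, \quad \tau \geq \frac{T}{2m}. \label{eqn:params}
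\end{align}

\subsubsection*{The instances}

The graph $G_0$ of Lemma~\ref{lem:graph} has $(16^m-1)/15 \leq \alpha - 1$ vertices. Replace each vertex $v$ by a clique $C_v$, with sizes as equal as possible and summing to $K-1$, and join $C_u$ completely to $C_v$ whenever $u$ and $v$ are adjacent in $G_0$. Add arm 1 as an isolated vertex. The resulting graph $G$ has independence number at most $\alpha$, and $|C_v| \geq \lfloor K/\alpha \rfloor \geq K/(2\alpha)$. The cliques serve only to produce the factor $\log K$, as they do in \cite{chen2024}.

Arm 1 is always awake. For $v \in V_j$, the arms of $C_v$ are released in round $(j-1)\tau+1$.

In the base instance $P$, arm 1 has mean $\frac12$, and for $v \in V_j$ the arms of $C_v$ have mean $\frac12 - \epsilon_j$. For each such arm $a$, the instance $P^a$ differs from $P$ only in that $a$ has mean $\frac12 + \epsilon_j$.

An independent set of $G$ meets each clique at most once, and the cliques that it meets form an independent set of $G_0$. Since $1/\epsilon_j = w/|V_j|$, property (c) gives $H \leq 3w$ under $P$. Under $P^a$, arm 1 has gap $\epsilon_j \geq 1/w$ and no other gap is smaller than under $P$. So
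\begin{align}
0 < H \leq 4w \qquad\text{in all of these instances.} \label{eqn:Hsmall}
\end{align}
We will show that the regret is at least $\rho$ in one of them. Assume that it is at most $\rho$ under every $P^a$, since otherwise there is nothing to show.

\subsubsection*{Each clique must be observed before the next release}

Fix $v \in V_j$. All arms of $C_v$ are observed in the same rounds. Let $O_v$ be the number of such rounds among the first $j\tau$. Put
\begin{align*}
D := \max\{K,T\}, \qquad n := \left\lfloor \frac{\log D}{68\,\epsilon_j^2} \right\rfloor, \qquad \mathcal{E} := \{O_v \leq n\}.
\end{align*}
By \eqref{eqn:params}, $n \leq \alpha^2\log(KT) \leq \sqrt{T}/\alpha \leq \tau/2$. Let $a \in C_v$. On $\mathcal{E}$, there are at least $\tau/2$ rounds among $(j-1)\tau+1, \ldots, j\tau$ in which $a$ is not pulled, and under $P^a$ each of them costs at least $\epsilon_j \geq 1/w$. Therefore
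\begin{align}
P^a(\mathcal{E}) \leq \frac{2w\rho}{\tau} \leq \frac{m^2w^2\log(KT)}{100\,T} \leq \frac{\alpha^3\log(KT)}{T} \leq T^{-1/2}. \label{eqn:alt}
\end{align}

Generate the rewards by giving each clique, and arm 1, its own i.i.d.\ sequence of reward vectors, the next of which is revealed whenever that clique or arm is observed. The decision to observe $C_v$ for the $(n+1)$st time precedes that observation. Hence $\mathcal{E}$ is determined by the first $n$ vectors of $C_v$, the other sequences, and the algorithm's internal randomness. Let $Z_a$ be the likelihood ratio of $P^a$ to $P$ on these variables. Under $P$, the variables $(Z_a)_{a \in C_v}$ are independent with mean 1, and direct calculation gives
\begin{align*}
\E_P[Z_a^2] = \E_P[1/Z_a] = \left(1 + \frac{16\epsilon_j^2}{1-4\epsilon_j^2}\right)^n \leq \exp(17n\epsilon_j^2) \leq D^{1/4}.
\end{align*}
If $K \leq T$, then the Cauchy--Schwarz inequality and \eqref{eqn:alt} give
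\begin{align*}
P(\mathcal{E})^2 \leq \E_P[\ind_{\mathcal{E}}Z_a]\,\E_P[1/Z_a] \leq T^{-1/2}\,T^{1/4} \leq \tfrac14.
\end{align*}
If $K > T$, let $\bar{Z}$ be the average of $Z_a$ over $a \in C_v$. Its variance is at most $K^{1/4}/|C_v| \leq 2\alpha K^{-3/4} \leq 2T^{-1/2} \leq \frac18$, so
\begin{align*}
P(\mathcal{E}) \leq \E_P[\ind_{\mathcal{E}}\bar{Z}] + \E_P|\bar{Z}-1| \leq \tfrac{1}{16} + \sqrt{\tfrac18} < \tfrac12.
\end{align*}
In both cases $P(\mathcal{E}) \leq \frac12$. Since $\log D \geq \frac12\log(KT)$, we obtain
\begin{align}
\E_P[O_v] \geq \frac{n+1}{2} \geq \frac{\log(KT)}{272\,\epsilon_j^2}. \label{eqn:obs}
\end{align}

\subsubsection*{Charging the observations to pulls}

Consider the weighted count $\sum_j \sum_{v \in V_j} \epsilon_j O_v$. A pull of arm 1 adds nothing to it. A pull in $C_u$ with $u \in V_i$ takes place after round $(i-1)\tau$, so it adds nothing to $O_v$ when $v$ lies in an earlier level. By (a) and (b), it therefore adds at most
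\begin{align*}
\epsilon_i + \sum_{d \geq 1} 4^d\,16^{-d}\epsilon_i = \tfrac43\,\epsilon_i
\end{align*}
to the weighted count. Under $P$, the same pull costs $\epsilon_i$.

\subsubsection*{Putting the pieces together}

By the charging argument and \eqref{eqn:obs}, the regret under $P$ satisfies
\begin{align*}
\bar{R}_T \geq \frac34 \sum_{j=1}^m \sum_{v \in V_j} \epsilon_j \E_P[O_v]
\geq \frac{3\log(KT)}{1088} \sum_{j=1}^m \frac{|V_j|}{\epsilon_j}
= \frac{3\,mw\log(KT)}{1088} \geq \rho.
\end{align*}
So some instance has regret at least $\rho$. For that instance, \eqref{eqn:params} and \eqref{eqn:Hsmall} give $mw \geq (\log_2(\alpha)+3)H/32$, and the theorem follows.
\end{proof}

\section{Exact result for every graph}

Fix any graph $G$. In this section the rewards are independent Bernoulli variables with mean vector $\mu \in (0,1)^K$, and $\kl$ is the Bernoulli Kullback--Leibler divergence. For a nonempty set $B \subseteq [K]$, let $\bar{R}_T(B)$ be the largest pseudo-regret over schedules whose best awake arms always lie in $B$. The choice $B = [K]$ allows all schedules. If arm 1 is the unique best arm, then $B = \{1\}$ allows the schedules that keep it awake. An algorithm is \emph{consistent} if $\bar{R}_T([K]) = o(T^\gamma)$ for every $\mu$ and every $\gamma > 0$.

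A \emph{chain} is a finite, possibly empty, sequence of pairs of arms $(u_1,v_1), \ldots, (u_k,v_k)$ such that
\begin{align*}
v_i \in B, \qquad \mu_{u_i} < \mu_{v_i}, \qquad u_i \notin N(v_j) \quad\text{for all } j \leq i.
\end{align*}
It describes a series of comparisons, in none of which the worse arm can have been observed by pulling the better arm of that or an earlier comparison. Its cost vector, quota vector and observation matrix are
\begin{align*}
c_i := \mu_{v_i} - \mu_{u_i}, \qquad r_i := \frac{1}{\kl(\mu_{u_i},\mu_{v_i})}, \qquad M_{ij} := \ind\{j \leq i,\ u_j \in N(u_i)\}.
\end{align*}
The \emph{value} of the chain is $\max\{c^\top x : x \geq 0,\ Mx \leq r\}$. Let $U(B)$ be the supremum of the values of all chains.

We will use the following rule. Let $p_a(t)$ count the pulls of $a$ before round $t$, and adopt the conventions $0 \cdot \infty = 0$ and $\hat\mu_a(t) = 1$ when $n_a(t) = 0$. In round $t$, breaking ties arbitrarily:
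\begin{itemize}
\item The \emph{leader} $b_t$ is an awake arm with the largest empirical mean.
\item An awake arm $a$ is a \emph{candidate} if $n_a(t)\kl(\hat\mu_a(t),\hat\mu_{b_t}(t)) \leq \log(1+p_{b_t}(t))$. In particular, the leader is a candidate.
\item The rule pulls a candidate with the fewest pulls.
\end{itemize}
This is a variant of the minimum empirical divergence rule of \cite{honda2015}. Letting the leader's own count set the exploration level also follows \cite{combes2014}. The rule does not use the graph, the horizon or the future of the schedule.

\begin{theorem}\label{thm:exact}
For all $G$, $\mu$ and $B$, the number $U(B)$ is finite. Every consistent algorithm, even one that knows the graph, the schedule and $T$, satisfies
\begin{align*}
\liminf_{T \to \infty} \frac{\bar{R}_T(B)}{\log T} \geq U(B).
\end{align*}
If $B = \{1\}$ and arm 1 is the unique best arm, release schedules suffice for this bound. The rule above is consistent and satisfies $\bar{R}_T(B)/\log T \to U(B)$ for all $G$, $\mu$ and $B$.
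\end{theorem}

The value of a chain is the \emph{most} that a learner can pay without exceeding the quotas. A lower bound instead needs the \emph{least} that a learner must pay to meet them. The two can differ for a given chain, but the next lemma shows that they agree on a suitable worst chain.

\begin{lemma}\label{lem:duality}
The number $U(B)$ is finite. If it is positive, there are a chain without repeated pairs and a vector $y \geq 0$ such that $M^\top y = c$ and $r^\top y = U(B)$.
\end{lemma}

\begin{proof}
Subsequences of chains are chains. Given a chain of positive value, consider its subsequences of largest value and take a shortest one, say of length $k$. Its feasible region is a bounded polytope, so it has an optimal vertex $x$. If some $x_i$ were zero, then deleting the $i$th pair would remove a zero variable and a constraint, giving a shorter subsequence of no smaller value. Thus every $x_i$ is positive. A vertex has at least $k$ tight constraints, so $Mx = r$. No pair is repeated, because equal pairs in positions $i < j$ would give $r_j = (Mx)_j \geq (Mx)_i + x_j > r_i = r_j$.

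There are finitely many chains without repeated pairs, so $U(B)$ is finite and attained. Apply the reduction above to a chain attaining it. Linear programming duality gives $y \geq 0$ with $M^\top y \geq c$ and $r^\top y = U(B)$. Since every $x_i$ is positive, complementary slackness gives $M^\top y = c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first prove the lower bound, by the change of measure of \cite{lai1985}, and then analyze the rule.

\subsubsection*{The lower bound}

We may assume that $U(B) > 0$. Take the chain and the vector $y$ of Lemma~\ref{lem:duality}. Divide the rounds into $k$ consecutive blocks, each of length at least $\lfloor T/k \rfloor$, and let the awake set in block $i$ be $\{u_i,v_i\}$. Let $z_i$ be the expected number of pulls of $u_i$ in block $i$. The regret is $c^\top z$. Because $u_i \notin N(v_j)$ for $j \leq i$, the expected number of observations of $u_i$ by the end of block $i$ is $(Mz)_i$.

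Fix $i$, and form a second instance by raising the mean of $u_i$ to some $\mu' \in (\mu_{v_i},1)$. Let $Q$ and $Q'$ be the laws, in the two instances, of the history up to the end of block $i$. By the chain rule, $\mathrm{KL}(Q,Q') = (Mz)_i \kl(\mu_{u_i},\mu')$. Let $\mathcal{F}$ be the event that $u_i$ is pulled in at least half of the rounds of block $i$. The event $\mathcal{F}$ costs order $T$ in the first instance, and its complement costs order $T$ in the second. Consistency therefore gives $Q(\mathcal{F}) + Q'(\mathcal{F}^c) = o(T^{\gamma-1})$ for every $\gamma > 0$. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{lattimore2020} states that
\begin{align*}
Q(\mathcal{F}) + Q'(\mathcal{F}^c) \geq \tfrac12\exp(-\mathrm{KL}(Q,Q')).
\end{align*}
Letting $\gamma \downarrow 0$ and $\mu' \downarrow \mu_{v_i}$, we find that $\liminf_T (Mz)_i/\log T \geq r_i$. Since $c^\top z = y^\top Mz$ and $y \geq 0$, it follows that $\liminf_T c^\top z/\log T \geq r^\top y = U(B)$.

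Now suppose that $B = \{1\}$ and that arm 1 is the unique best arm. The arms $u_i$ are then distinct. Use the awake set $\{1,u_1,\ldots,u_i\}$ in block $i$, and let $z_i$ be the expected number of pulls of $u_i$ over all rounds. The regret is again $c^\top z$, and $\mathrm{KL}(Q,Q') \leq (Mz)_i\kl(\mu_{u_i},\mu')$. The rest of the argument is unchanged.

\subsubsection*{The leader is almost always a best awake arm}

If all means are equal there is no regret, so assume that they are not. Fix $\eta > 0$. Choose $\epsilon > 0$ so small that all the numbers $\mu_a \pm \epsilon$ lie in $(0,1)$ and, whenever $\mu_a < \mu_b$,
\begin{align*}
\mu_a + \epsilon < \mu_b - \epsilon \qquad\text{and}\qquad \kl(\mu_a,\mu_b) \leq (1+\eta)\kl(\mu_a+\epsilon,\mu_b-\epsilon).
\end{align*}
Define the random variable
\begin{align*}
\sigma := 1 + \sum_{a}\sum_{n \geq 1}\Bigl(n\,\ind\{|\hat\mu_{a,n}-\mu_a| > \epsilon\} + e^{n\kl(\hat\mu_{a,n},\,\mu_a-\epsilon)}\,\ind\{\hat\mu_{a,n} < \mu_a-\epsilon\}\Bigr).
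\end{align*}
By Hoeffding's inequality, the first term in parentheses has expectation at most $2ne^{-2n\epsilon^2}$. For the second, note that $\hat\mu_{a,n}$ takes $n+1$ values $x$, each with probability at most $e^{-n\kl(x,\mu_a)}$, and that for $x < \mu_a - \epsilon$,
\begin{align*}
\kl(x,\mu_a) - \kl(x,\mu_a-\epsilon) = \int_{\mu_a-\epsilon}^{\mu_a}\frac{s-x}{s(1-s)}\,ds \geq 2\epsilon^2.
\end{align*}
So the second term has expectation at most $(n+1)e^{-2n\epsilon^2}$, and $\E[\sigma]$ is bounded in terms of $K$ and $\epsilon$ alone.

At most $K(\sigma+1)$ rounds have $p_{a_t}(t) < \sigma$. Call the other rounds \emph{regular}. In a regular round, every candidate $a$ has $n_a(t) \geq p_a(t) \geq \sigma$ and hence $|\hat\mu_a(t)-\mu_a| \leq \epsilon$. Suppose that in such a round some awake arm $a$ has $\mu_a > \mu_{b_t}$. Then
\begin{align*}
\hat\mu_a(t) \leq \hat\mu_{b_t}(t) \leq \mu_{b_t} + \epsilon < \mu_a - \epsilon,
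\end{align*}
so $a$ is not a candidate. In particular $n_a(t) \geq 1$, and
\begin{align*}
1 + p_{b_t}(t) < e^{n_a(t)\kl(\hat\mu_a(t),\,\hat\mu_{b_t}(t))} \leq e^{n_a(t)\kl(\hat\mu_a(t),\,\mu_a-\epsilon)} \leq \sigma.
\end{align*}
This contradicts $p_{b_t}(t) \geq \sigma$. Thus, in every regular round, $b_t$ is a best awake arm and belongs to $B$.

\subsubsection*{The costly rounds form a chain}

Consider the regular rounds in which $\mu_{a_t} < \mu_{b_t}$. Both $a_t$ and $b_t$ are candidates, so
\begin{align}
n_{a_t}(t) \leq (1+\eta)\,\frac{\log(1+p_{b_t}(t))}{\kl(\mu_{a_t},\mu_{b_t})}. \label{eqn:regular}
\end{align}
Let $r_{\min}$ and $r_{\max}$ be the extreme values of $1/\kl(\mu_a,\mu_b)$ over pairs with $\mu_a < \mu_b$, and set $\lambda := (1+\eta)\log T + 1/r_{\min}$. If $p_{b_t}(t) < \lambda r_{\max}$, then \eqref{eqn:regular} gives $n_{a_t}(t) = O(\log\log T)$. Every pull of an arm increases its observation count, so there are $O(\log\log T)$ rounds of this kind.

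List the remaining rounds as $t_1 < \cdots < t_k$, and put $(u_i,v_i) := (a_{t_i},b_{t_i})$. Since $1 + p_{b_t}(t) \leq T$, inequality \eqref{eqn:regular} gives
\begin{align}
n_{u_i}(t_i) + 1 \leq \lambda r_i \leq \lambda r_{\max}. \label{eqn:feasible}
\end{align}
For $j \leq i$, arm $v_j$ was pulled at least $\lambda r_{\max}$ times before round $t_i$, so \eqref{eqn:feasible} forces $u_i \notin N(v_j)$. The pairs therefore form a chain. Row $i$ of its matrix $M$ sums to at most $n_{u_i}(t_i)+1$, so \eqref{eqn:feasible} also shows that the vector with all entries $1/\lambda$ is feasible. These rounds thus cost at most $\lambda U(B)$ in total.

\subsubsection*{Putting the pieces together}

Adding the three kinds of rounds gives $\bar{R}_T(B) \leq (1+\eta)U(B)\log T + O(\log\log T)$, where the implied constant depends only on $\mu$ and $\eta$. The case $B = [K]$ proves consistency. Letting $\eta \downarrow 0$ and applying the lower bound proves the limit.
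\end{proof}

\section{Discussion}\label{sec:discussion}

We now return to the form of the bound \eqref{eqn:bound}. Suppose that arm 1 is the unique best arm, and take $\Delta_a = \mu_1 - \mu_a$ for $a \neq 1$, as in the usual setting. For a set $S$ of suboptimal arms, let $E(S)$ be the set of edges between distinct arms of $S$, and define
\begin{align*}
F(S) := \sum_{a \in S}\frac{1}{\Delta_a} - \sum_{\{a,b\} \in E(S)}\frac{\min\{\Delta_a,\Delta_b\}}{\max\{\Delta_a,\Delta_b\}^2},
\qquad \Ht := \max_{S \subseteq [K]\setminus\{1\}} F(S).
\end{align*}
Where $H$ forbids edges, $\Ht$ charges for them, and the charge is small when the two gaps are far apart.

\begin{theorem}\label{thm:closed}
The quantity $\Ht$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $H \leq \Ht \leq 2(1+\log\alpha)H$.
\item Under every schedule that keeps arm 1 awake, and in particular in the usual setting, UCB-N satisfies
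\begin{align*}
\bar{R}_T \leq 8\log(2KT^2)\,\Ht + 1.
\end{align*}
\item Suppose that the rewards are independent Bernoulli with means in $(0,1)$, and that arm 1 is isolated. There are release schedules that keep arm 1 awake, one for each $T$, on which every consistent algorithm satisfies
\begin{align*}
\liminf_{T \to \infty}\frac{\bar{R}_T}{\log T} \geq \mu_1(1-\mu_1)\,\Ht.
\end{align*}
If arm 1 is not isolated, the same holds with the maximum in $\Ht$ restricted to sets disjoint from $N(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S = \{u_1,\ldots,u_k\}$ maximize $F$, listed in order of nonincreasing gap, and set
\begin{align*}
x_i := \Delta_{u_i}^{-2} - \sum_{j < i:\ u_j \in N(u_i)}\Delta_{u_j}^{-2}.
\end{align*}
We have $0 \leq F(S) - F(S\setminus\{u_i\}) \leq \Delta_{u_i}x_i$, so $0 \leq x_i \leq \Delta_{u_i}^{-2}$. Consequently
\begin{align}
\sum_{j \leq i:\ u_j \in N(u_i)} x_j \leq \Delta_{u_i}^{-2} \quad\text{for all } i,
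\qquad\text{and}\qquad \sum_i \Delta_{u_i}x_i = F(S). \label{eqn:witness}
\end{align}

For (i), the first inequality holds because independent sets incur no charge. For the second, write down $\lfloor\lambda x_1\rfloor$ copies of $u_1$, then $\lfloor\lambda x_2\rfloor$ copies of $u_2$, and so on. By \eqref{eqn:witness}, Lemma~\ref{lem:layers} applies to this sequence with the gaps as the numbers $g_i$. Divide its conclusion by $\lambda$ and let $\lambda \to \infty$.

For (iii), take $S$ to maximize $F$ among sets disjoint from $N(1)$. The derivation of \eqref{eqn:witness} is unaffected, and the pairs $(u_i,1)$ form a chain. Since $\kl(\mu_a,\mu_1) \leq \Delta_a^2/(\mu_1(1-\mu_1))$, the vector $\mu_1(1-\mu_1)x$ is feasible for this chain. Hence $U(\{1\}) \geq \mu_1(1-\mu_1)F(S)$, and Theorem~\ref{thm:exact} applies.

For (ii), fix a run in the good event from the proof of Proposition~\ref{prop:ucb}. Let $q_a$ be the total number of pulls of a suboptimal arm $a$, and let $R := \sum_{a \neq 1} q_a\Delta_a$. Given a pull of $a$ and a pull of an adjacent arm $b$, the earlier of the two contributes an observation to the arm pulled later. With \eqref{eqn:quota}, this gives
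\begin{align*}
Y := \sum_{\{a,b\} \in E([K]\setminus\{1\})} q_aq_b\min\{\Delta_a,\Delta_b\}^3 \leq \sum_{t:\ a_t \neq 1} n_{a_t}(t)\,\Delta_{a_t}^3 \leq LR.
\end{align*}
Applying \eqref{eqn:quota} to the last pull of $a$ shows that $q_a\Delta_a^2 \leq 2L$. Form a random set $S'$ by including each suboptimal arm $a$ independently with probability $q_a\Delta_a^2/(2L)$. Averaging over $S'$,
\begin{align*}
\Ht \geq \E[F(S')] = \frac{R}{2L} - \frac{Y}{4L^2} \geq \frac{R}{4L}.
\end{align*}
So $R \leq 4L\Ht$ on the good event, and its complement contributes at most 1.
\end{proof}

Lemma 2 of \cite{mehta2023} concerns the usual setting and holds for any way of choosing arms. With $\lambda = 8\log(2KT^2)$, it bounds the cost of the pulls made while the pulled arm $a$ has never been placed above layer $\lambda/\Delta_a^2$ by $4\lambda(\log_2(\alpha)+3)H + 1$. The layers are those in the proof of Lemma~\ref{lem:layers}. That lemma is tight up to a constant for large $T$, and it stays tight if layers are replaced by actual observation counts.

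\begin{corollary}\label{cor:lemma}
There are instances with arbitrarily large $\alpha$ such that $\Ht \geq \frac{1}{18}(\log_2(\alpha)+3)H$. On them, for every $\lambda > 0$, some sequence of pulls costs at least
\begin{align*}
\frac{\lambda}{18}(\log_2(\alpha)+3)H - K,
\end{align*}
although each pull of an arm $a$ leaves $a$ with at most $\lambda/\Delta_a^2$ observations, and hence lies in a layer no higher than $\lambda/\Delta_a^2$.
\end{corollary}

\begin{proof}
Take the graph $G_0$ of Lemma~\ref{lem:graph}, give level $j$ the gap $16^{-j}$, and add an isolated best arm. Then $16^{m-1} \leq \alpha \leq 2\cdot 16^{m-1}$, so $\log_2(\alpha)+3 \leq 4m$. Property (c) gives $H \leq 3\cdot 16^m$, while (a) and (b) give
\begin{align*}
\Ht \geq F(V_1\cup\cdots\cup V_m) \geq \sum_{i=1}^m |V_i|\,16^i\Bigl(1 - \sum_{d \geq 1}4^d\,16^{-d}\Bigr) = \tfrac23\,m\,16^m.
\end{align*}
This proves the first claim. For the second, use the sequence from the proof of Theorem~\ref{thm:closed}(i). By \eqref{eqn:witness} it respects the stated limits, and it costs at least $\lambda\Ht - K$.
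\end{proof}

We close with the scope of the lower bounds. At long horizons, some restriction on availability is needed to force the factor $\log\alpha$ on all algorithms. In the usual setting with Gaussian rewards, the optimal coefficient of $\log T$ is proportional to the minimum of $\sum_a (\mu_1-\mu_a)x_a$ over $x \geq 0$ such that $\sum_{b \in N(a)}x_b \geq \Delta_a^{-2}$ for all $a \neq 1$ \citep{wu2015,marinov2022}. This minimum is at most $H$: scan the suboptimal arms by increasing gap, keep each arm that has no kept neighbor, and give every kept arm $x_a = \Delta_a^{-2}$. That solution uses arms with small gaps to observe arms with large gaps, and our release dates prevent exactly this.

Our lower bounds apply to TS-N as to any other algorithm, subject to consistency where that is assumed. They also hold if sleeping arms are never observed, since the learner then has less information. We have not extended the upper bounds to TS-N, and we do not address whether UCB-N or TS-N itself pays the factor $\log\alpha$ when all arms are always awake. What Theorem~\ref{thm:lower} shows is that any proof removing this factor, for any algorithm, must fail once arms have release dates.

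\end{document}
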